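# The Dimension of Nondominated Frontiers without a Common Domination Direction

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how large the set of nondominated points can be under a variable domination structure in $\mathbb R^m$. The structure has closed graph, and its values are pointed convex cones of constant positive dimension whose linear spans vary real analytically. No direction is assumed to be common to the cones. The supremum of the Hausdorff dimension of the nondominated set, over compact feasible sets, obeys a trichotomy. It equals $m-1$ for solid cones. It equals $m$ if domination locally conserves a nonconstant analytic function. In every other case it lies between $m-\frac12$ and $m-\varepsilon_m$, where $\varepsilon_m>0$ depends only on $m$. For lower semicontinuous structures satisfying explicit rank and isotropy conditions, it is exactly $m-\frac12$. The gap below $m$ comes from a variable coefficient version of the continuous Sárközy theorem.

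**Keywords** Vector optimization · Domination structures · Nondominated points · Nonsolid cones · Hausdorff dimension

**Mathematics Subject Classification** 90C29 · 49J53 · 28A78 · 42B20

## 1 Introduction

Under a variable domination structure, each outcome $y$ has its own cone $\mathcal D(y)$ and rules out the other outcomes in $y+\mathcal D(y)$. The feasible outcomes that survive are the nondominated points of Yu [1,2]. We call their set the *frontier*. For a fixed solid pointed convex cone in $\mathbb R^m$, every frontier lies in a Lipschitz hypersurface, so optimality removes one dimension.

The necessary conditions for nondomination in [3,4] require a nonzero vector common to the cones. Bao, Huerga, Jiménez and Novo [5] replace this requirement by a condition on the nondominated point $\bar a$ of the feasible set $A$:
$$\operatorname{cl}\operatorname{cone}\Big(\bigcup_{y\in A}(y+\mathcal D(y))-\bar a\Big)\ne\mathbb R^m. \tag{1}$$
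It supplies a solid cone with which to scalarize. However, (1) can hold only on a set of dimension at most $m-1$ (Proposition 3.1). This raises two questions. How much of a frontier can lie beyond (1)? And does nondomination lower the dimension at all when the cones are not solid? The nonsolid case is forced whenever continuously varying convex cones have no common direction near a point.

We answer both questions for structures with closed graph whose values are pointed convex cones of constant positive dimension with analytically varying spans. Let $\Delta(\mathcal D)$ be the supremum of the dimensions of the frontiers of compact sets. A *conservation law* is a locally defined nonconstant analytic function that domination leaves unchanged. Theorem 4.2 gives the following alternatives.

| Structure | Size of frontiers |
|---|---|
| solid cones | $\Delta(\mathcal D)=m-1$ |
| nonsolid cones, no conservation law | $m-\frac12\le\Delta(\mathcal D)\le m-\varepsilon_m$ |
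| nonsolid cones, a conservation law | $\Delta(\mathcal D)=m$ |

Every fixed nonsolid cone belongs to the last row. Thus it is the variation of the cones that lowers the dimension in the middle row. Theorem 5.1 gives the exact value $m-\frac12$ under lower semicontinuity and conditions on the first derivative of the spans.

The closest earlier results concern patterns in fractal sets.

- Kuca, Orponen and Sahlsten [6] prove that compact planar sets of dimension close to $2$ contain two points differing by $(t,t^2)$ with $t\neq0$. They observe that Hölder graphs of dimension $\frac32$ can avoid this pattern. This corresponds to one particular field of rays (Example 5.1).
- Bruce and Pramanik [7] treat all curves of finite type, and show that finite type is necessary for polynomial curves and smooth graphs. Their patterns are translation invariant.
- Greenleaf, Iosevich and Taylor [8] allow variable coefficients. They show that the set of realized configurations has nonempty interior, which does not produce a prescribed configuration.
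- For cones in the horizontal planes of the first Heisenberg group, the upper bound $\frac52$ follows from the intersection theorem of Harris [9]. Intrinsic regular surfaces of Euclidean dimension $\frac52$ were constructed by Kirchheim and Serra Cassano [10].

From [6,7] we take the idea of magnifying an anisotropic box of high density. We carry it out in a free nilpotent group, in the spirit of Rothschild and Stein [11], and use the smoothing method of Christ, Nagel, Stein and Wainger [12]. For the exact value, a count of pairs along lines is played against a Fourier estimate, as in the incidence bounds of Cohen, Pohoata and Zakharov [13].

Section 2 collects the definitions and analytic tools. Section 3 constructs large frontiers. Section 4 proves the trichotomy, and Section 5 the exact bound.

## 2 Preliminaries

We write $\dim$ for Hausdorff dimension, $\mathbb B(y,\rho)$ for Euclidean balls and $\|\nu\|$ for the mass of a measure. The relation $X\lesssim Y$ means $X\le CY$, with $C$ independent of the scales and sequence indices involved. An open cone is an open set invariant under positive scalars.

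We use Frostman's lemma [14]: a Borel set of dimension greater than $s>0$ carries a compactly supported probability measure $\mu$ with $\mu(\mathbb B(y,\rho))\lesssim\rho^s$.

### 2.1 Nondominated Frontiers

**The standing assumptions.** $V\subseteq\mathbb R^m$ is nonempty, open and connected, and $m\ge2$. The map $\mathcal D:V\rightrightarrows\mathbb R^m$ has closed graph in $V\times\mathbb R^m$. Each $\mathcal D(y)$ is a pointed convex cone of the same dimension $k\ge1$, and $H(y):=\operatorname{span}\mathcal D(y)$ depends real analytically on $y$. We put $c:=m-k$.

The cones themselves may be discontinuous. Near each point there are linear coordinates $y=(x,z)\in\mathbb R^k\times\mathbb R^c$ and an analytic matrix function $G$ such that
$$H(y)=\{(t,G(y)t):t\in\mathbb R^k\}. \tag{2}$$
By pointedness and closedness of the graph, each point is also the center of a closed ball $U\subset V$ for which some linear functional $\ell$ satisfies
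$$\ell(d)\ge|d|\qquad(y\in U,\ d\in\mathcal D(y)). \tag{3}$$

**Definition 2.1** (frontiers and conservation laws).

(i) The frontier $\operatorname{Nd}(A)$ of $A\subseteq V$ consists of the points $a\in A$ such that $a\notin y+\mathcal D(y)$ for all $y\in A\setminus\{a\}$. A set is *stable* if it equals its frontier. We put
$$\Delta(\mathcal D):=\sup\{\dim\operatorname{Nd}(A):A\subset V\text{ compact}\}.$$

(ii) A conservation law is a nonconstant analytic function $u$ on an open ball $U\subseteq V$ such that $u(y+d)=u(y)$ whenever $d\in\mathcal D(y)$ and $y,y+d\in U$.

The points in (i) are called strictly nondominated in [5]. Frontiers and their subsets are stable. If $A$ is compact, the points of $A$ dominated from a distance at least $1/j$ form a compact set, so $\operatorname{Nd}(A)$ is Borel. By Frostman's lemma, $\Delta(\mathcal D)$ is therefore the supremum of the dimensions of compact stable sets.

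**Lemma 2.1** *Every compact $K\subset V$ with $\dim K>s>0$ has a compact subset $K'$ with $\dim K'>s$ and the following property. It lies in an open ball on which (2) holds, and there is a nonempty open cone $\Theta\subset\mathbb R^k\setminus\{0\}$ with $(t,G(y)t)\in\mathcal D(y)$ for all $y\in K'$ and $t\in\Theta$.*

*Proof* Use countably many coordinate balls and the cones generated by rational balls not containing $0$. For each choice the inclusion is a closed condition on $y$. This writes $K$ as a countable union of compact sets with the stated property, and one of them has dimension greater than $s$. □

### 2.2 Averaging Operators

Consider finite measures on $\mathbb R^n$ satisfying
$$\nu(\mathbb B(y,\rho))\le C\rho^{n-a}\qquad(y\in\mathbb R^n,\ 0<\rho\le1). \tag{4}$$
Let $\psi$ be a Schwartz function, $R\ge1$ and $\psi_R:=R^n\psi(R\,\cdot)$. Then $\|\nu*\psi_R\|_\infty\lesssim R^a$ and $\|\nu*\psi_R\|_1\lesssim\|\nu\|$, so
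$$\|\nu*\psi_R\|_2^2\lesssim R^a\|\nu\|. \tag{5}$$
We write $\nu^\epsilon$ for the convolution of $\nu$ with a standard nonnegative mollifier supported in $\mathbb B(0,\epsilon)$.

**Lemma 2.2** (Hörmander's estimate; see [15, Chap. IX, §1]). *Let $\varphi(v,v')$ be smooth and real, and let $b\in C_c^\infty$. If $\partial_v\partial_{v'}\varphi$ has rank at least $r$ on $\operatorname{supp}b$, the operator with kernel $e^{iR\varphi}b$ has $L^2$ norm $O(R^{-r/2})$. The bound is uniform over $C^\infty$-compact families of such phases.*

The rank version stated here follows from the nondegenerate one by a partition of unity, freezing the remaining variables.

Let $\Gamma:\mathbb R^n\times\mathbb R^k\to\mathbb R^n$ be smooth, with every $\Gamma_t:=\Gamma(\cdot,t)$ a diffeomorphism. Let $\Gamma_i$ be smooth maps, defined on open sets exhausting $\mathbb R^n\times\mathbb R^k$, that converge to $\Gamma$ in $C^\infty_{\rm loc}$. On any fixed bounded set, the maps $\Gamma_i(\cdot,t)$ are invertible for large $i$ and their inverses converge smoothly. For a nonnegative $b\in C_c^\infty(\mathbb R^n\times\mathbb R^k)$ put
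$$T_if(y):=\int f(\Gamma_i(y,t))\,b(y,t)\,dt,$$
and define $T=T_\infty$ with $\Gamma$ in place of $\Gamma_i$. These operators are *smoothing of order $\sigma$* if, uniformly for large $i\le\infty$,
$$\|T_if\|_2\lesssim R^{-\sigma}\|f\|_2\quad\text{whenever }\hat f=0\text{ on }\mathbb B(0,R),\ R\ge1.$$

**Lemma 2.3** (passage to the limit). *Let the $T_i$ be smoothing of order $\sigma>a$. Let $\nu_i\to\nu$ weakly, where the $\nu_i$ are supported in a fixed ball and satisfy (4) uniformly. Suppose that no $(y,t)\in\operatorname{supp}b$ has both $y$ and $\Gamma_i(y,t)$ in $\operatorname{supp}\nu_i$. Then $\langle T\nu^\epsilon,\nu^\epsilon\rangle\to0$ as $\epsilon\to0$.*

*Proof* Let $\Pi_0$ be the Fourier projection onto the unit ball, and $\Pi_j$ the projection onto $2^{j-1}<|\zeta|\le2^j$. The $T_i$ are uniformly bounded on each Sobolev space $H^N$. Hence, for every $\sigma'<\sigma$ and large $N$,
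$$\|\Pi_jT_i\Pi_l\|\lesssim\min\{2^{-\sigma l},2^{N(l-j)}\}\lesssim2^{-\sigma'\max(j,l)}.$$
By (5), $\|\Pi_j\nu_i\|_2\lesssim2^{ja/2}$. Taking $\sigma'>a$, we see that the series
$$\mathcal I_i:=\sum_{j,l}\langle T_i\Pi_l\nu_i,\Pi_j\nu_i\rangle$$
has a summable majorant independent of $i\le\infty$, where $\nu_\infty:=\nu$. The same majorant serves for the mollified measures. Dominated convergence gives $\mathcal I_i=\lim_{\epsilon\to0}\langle T_i\nu_i^\epsilon,\nu_i^\epsilon\rangle$ and $\mathcal I_i\to\mathcal I_\infty$. For finite $i$, compactness of the supports makes $\langle T_i\nu_i^\epsilon,\nu_i^\epsilon\rangle$ vanish for small $\epsilon$. Thus $\mathcal I_\infty=0$. □

The next lemma uses the iteration method of [12]. We give the proof because we need the uniformity.

**Lemma 2.4** (smoothing by iteration). *Suppose that, for some $l$, the map*
$$W(y,\tau):=\Gamma_{t_{2l}}\circ\Gamma_{t_{2l-1}}^{-1}\circ\dots\circ\Gamma_{t_2}\circ\Gamma_{t_1}^{-1}(y),\qquad\tau=(t_1,\dots,t_{2l}),$$
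*is polynomial, and that for every $y$ the matrix $\partial_\tau W(y,\tau)$ has rank $n$ for some $\tau$. Then the $T_i$ are smoothing of some order $\sigma>0$ depending only on $\Gamma$.*

*Proof* Define $W_i$ from $\Gamma_i$ in the same way. Then
$$(T_i^*T_i)^lf(y)=\int f(W_i(y,\tau))\,b_i(y,\tau)\,d\tau,$$
with $b_i$ bounded in $C_c^\infty$. Put $J_i:=\det(\partial_\tau W_i\,\partial_\tau W_i^{\mathsf T})$.

For every $y$, the limit $J_\infty(y,\cdot)$ is a nonzero polynomial of degree at most some fixed $N\ge1$. So near each $(y,\tau)$, some directional $\tau$-derivative of $J_i$ of order at most $N$ is bounded away from zero for large $i$. Recall the sublevel estimate $|\{|g|\le\eta\}|\lesssim\eta^{1/j}$, valid on an interval where $|g^{(j)}|\ge1$. With Fubini's theorem it gives, uniformly on compact sets,
$$|\{\tau:J_i(y,\tau)\le2\eta\}|\lesssim\eta^{1/N}\qquad(0<\eta\le1).$$

Split the integral with a smooth cutoff in $J_i/\eta$. By the Cauchy–Schwarz inequality in $\tau$ and a change of variables in $y$, the part with $J_i\le2\eta$ has norm $\lesssim\eta^{1/(2N)}\|f\|_2$.

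For the other part, write $f=\operatorname{div}F$ with $\|F\|_2\lesssim R^{-1}\|f\|_2$. Where $J_i\ge\eta$, the matrix $\partial_\tau W_i$ has a right inverse whose entries are smooth functions divided by $J_i$. It expresses $f\circ W_i$ through $\tau$-derivatives of $F\circ W_i$. One integration by parts bounds this part by $C\eta^{-2}R^{-1}\|f\|_2$.

Take $\eta=R^{-1/3}$ and $\|f\|_2=1$. The spectral theorem and Jensen's inequality give
$$\|T_if\|_2^{2l}\le\langle(T_i^*T_i)^lf,f\rangle\lesssim R^{-1/(6N)}.\qquad□$$

## 3 Large Frontiers and the Reach of Scalarization

The first result is an instance of the classical cone criterion for rectifiability; see [16, Chap. IX].

**Proposition 3.1** (solid cones and condition (1)). *For every $A\subseteq V$, the points $\bar a\in A$ satisfying (1) lie in countably many Lipschitz hypersurfaces. If $k=m$, the same holds for all of $\operatorname{Nd}(A)$, and $\Delta(\mathcal D)=m-1$.*

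*Proof* Let $E$ be either of the two sets. Each $a\in E$ has a nonempty open cone $C$ with $(a+C)\cap E\subseteq\{a\}$. In the first case take the complement of the cone in (1), and in the second take $\operatorname{int}\mathcal D(a)$.

We may shrink $C$ to a member of a fixed countable family of circular cones. The difference of two distinct points with the same $C$ lies outside $C\cup(-C)$, so these points lie in one Lipschitz graph. Finally, by (3), the level sets of $\ell$ in $U$ are stable, which gives $\Delta(\mathcal D)\ge m-1$. □

**Proposition 3.2** (frontiers of full dimension). *If $\mathcal D$ has a conservation law, there is a compact stable set of dimension $m$.*

*Proof* Near a point where $\nabla u\ne0$, complete the conservation law to coordinates $(u,w)$. After an affine normalization, their range contains $[0,1]^m$.

Enumerate all binary digit positions of $w_1,\dots,w_{m-1}$ in one sequence. For every $j\ge1$, require that all $m$ coordinates have digit $0$ in position $4^j$, and that the digit of $u$ in position $2\cdot4^j$ equal the $j$-th enumerated digit of $w$. These conditions define a compact set $K$. On $K$, the value of $u$ determines $w$, so $K$ is stable.

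Choose the free digits by fair coin tosses. The resulting measure gives each dyadic cube of side $2^{-j}$ mass at most $2^{-mj+O(\log j)}$. Hence $\dim K=m$. □

We now build rough frontiers for every nonsolid structure. The sums of bump functions below are modeled on Assouad's embedding [17].

**Theorem 3.1** (lower bound for nonsolid cones). *If $k<m$, there is a compact $A\subset V$ with $\dim\operatorname{Nd}(A)\ge m-\frac12$.*

*Proof* Take a small ball $U$ as in (3). On the doubled ball choose a unit field $n(y)\perp H(y)$ with Lipschitz constant at most $\Lambda$, where $\Lambda\ge1$. Put
$$h(y,v):=\langle n(y)+n(v),v-y\rangle,\qquad\varrho(y,v):=\max\{\sqrt\Lambda\,|v-y|,\ |h(y,v)|^{1/2}\}.$$
Since
$$h(y,w)-h(y,v)-h(v,w)=\langle n(w)-n(v),v-y\rangle+\langle n(y)-n(v),w-v\rangle,$$
we have $|h(y,w)|\le(\varrho(y,v)+\varrho(v,w))^2$. So $\varrho$ is a metric. It is comparable to $|v-y|+|\langle n(y),v-y\rangle|^{1/2}$, and small $\varrho$-balls of radius $r$ centered in $U$ have volume comparable to $r^{m+1}$. Moreover,
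$$\varrho(y,y+d)=\sqrt\Lambda\,|d|\qquad(d\in\mathcal D(y),\ y,y+d\in U). \tag{6}$$
Shrink $U$ so that $\varrho<1$ on $U\times U$.

Let $P_j$ be a maximal $2^{-j}$-separated subset of $(U,\varrho)$, and put $\phi_{j,p}:=\max\{0,2^{1-j}-\varrho(\cdot,p)\}$ for $p\in P_j$. By the volume estimate, the supports at level $j$ have overlap bounded independently of $j$. With $\omega_{j,p}$ independent and uniform on $[-1,1]$, define
$$u:=\ell+\eta\sum_{j\ge1}j^{-2}\sum_{p\in P_j}\omega_{j,p}\phi_{j,p}.$$
The double sum is $\varrho$-Lipschitz, uniformly in $\omega$. By (3) and (6), we can fix $\eta>0$ so that
$$u(y+d)-u(y)\ge|d|/2\qquad(d\in\mathcal D(y),\ y,y+d\in U). \tag{7}$$

Given $y\ne v$ in $U$, choose $j$ with $2^{2-j}\le\varrho(y,v)<2^{3-j}$, and $p\in P_j$ with $\varrho(y,p)\le2^{-j}$. Then $\phi_{j,p}(y)\ge2^{-j}$ and $\phi_{j,p}(v)=0$. Conditioning on all the other coefficients gives
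$$\mathbb P\{|u(y)-u(v)|\le2\tau\}\lesssim\tau j^22^j\lesssim\tau\,\frac{\log^2(e/|y-v|)}{|\langle n(y),v-y\rangle|^{1/2}}.$$
Let $\kappa(r):=r^{1/2-m}\log^{-4}(e/r)$. In polar coordinates about $y$, the expectation of
$$I_\tau:=\tau^{-1}\iint_{\{|u(y)-u(v)|\le2\tau\}}\kappa(|y-v|)\,dy\,dv$$
is at most $C\int_0^1r^{-1}\log^{-2}(e/r)\,dr<\infty$. By Fatou's lemma we can fix $\omega$ and a sequence $\tau\to0$ along which $I_\tau$ is bounded.

Let $\mu_{s,\tau}$ be $\tau^{-1}$ times Lebesgue measure on $\{y\in U:|u(y)-s|\le\tau\}$. The integral over $s$ of its $\kappa$-energy is at most $2I_\tau$. Also $\int\|\mu_{s,\tau}\|\,ds=2|U|$, and $s$ ranges over a bounded interval, so $\int\|\mu_{s,\tau}\|^2ds\gtrsim1$. Hence for suitable $s=s(\tau)$ the normalized measures $\mu_{s,\tau}/\|\mu_{s,\tau}\|$ have bounded $\kappa$-energy.

A weak limit of these measures is a probability measure of finite $\kappa$-energy on a level set $\{u=s\}$. By the energy criterion [14], that level set has dimension at least $m-\frac12$. By (7), it lies in the frontier of $A:=\{y\in U:u(y)\ge s\}$. □

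**Remark 3.1** For this $A$, condition (1) fails at all nondominated points outside a set of strictly smaller dimension. The upper bounds below therefore need a different method.

## 4 The Dimension Gap in the Absence of Conservation Laws

Let $\gamma(y,t)$ be a $C^\infty$ map with values in $\mathbb R^m$, defined for small $t\in\mathbb R^k$, with $\gamma(y,0)=y$. Taking the Taylor series of $f(\gamma(\cdot,t))$ in $t$ defines an automorphism of the algebra of formal series with smooth coefficients. Its logarithm is a derivation. So there are unique vector fields $X_\alpha$ with
$$f(\gamma(\cdot,t))\sim\exp\Big(\sum_{|\alpha|\ge1}t^\alpha X_\alpha\Big)f. \tag{8}$$
Give $X_\alpha$ the weight $|\alpha|$, and give an iterated bracket the sum of the weights of its entries.

**Definition 4.1** (finite type). The family $\gamma$ has *type at most $L$* at $y$ if the fields $X_\alpha$ and their brackets of weight at most $L$ span $\mathbb R^m$ at $y$.

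Finite type is the curvature condition of [12].

**Theorem 4.1** (a Sárközy theorem with variable coefficients). *For all positive integers $k,L$ there is $\varepsilon(k,L)>0$ with the following property. Let $K\subset\mathbb R^m$ be compact with $\dim K>m-\varepsilon(k,L)$. Let $\gamma$ be $C^\infty$ near $K\times\{0\}$ and of type at most $L$ at every point of $K$. Then every nonempty open cone $\Theta\subseteq\mathbb R^k$ contains arbitrarily small $t\neq0$ such that $\gamma(y,t)\in K$ for some $y\in K$.*

*Proof* An invertible linear change of $t$ preserves the type. We may therefore take $\Theta$ to be the open positive orthant.

*Step 1: the model.* Let $\mathfrak g$ be the free Lie algebra on generators $\xi_\alpha$ of weight $|\alpha|$, $1\le|\alpha|\le L$, modulo all brackets of weight greater than $L$. Identify $\mathfrak g$ with $\mathbb R^n$ through a basis of iterated brackets. Let $u\cdot v$ be the Baker–Campbell–Hausdorff product, and let $\delta_r$ multiply each coordinate of weight $w$ by $r^w$. Put
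$$g(t):=\sum t^\alpha\xi_\alpha,\qquad\Gamma(u,t):=u\cdot g(t).$$

The subgroup generated by $g(\mathbb R^k)$ is path connected, hence a connected Lie subgroup by Yamabe's theorem [18]. In these coordinates it is a subalgebra. It contains every $g(t)$, hence every $\xi_\alpha$, so it equals $\mathfrak g$. Since $g(0)=0$, the ranges of the maps
$$\tau\mapsto g(t_1)^{-1}\cdot g(t_2)\cdots g(t_{2l-1})^{-1}\cdot g(t_{2l}),\qquad l\ge1,$$
cover $\mathfrak g$. By Sard's theorem one of them has rank $n$ somewhere. Thus Lemma 2.4 applies to $\Gamma$.

*Step 2: lifting.* Let $K,\gamma$ be as in the statement, with $\dim K>m-\varepsilon$ for some small $\varepsilon$. Let $E_1,\dots,E_n$ be the brackets of the $X_\alpha$ corresponding to the basis of $\mathfrak g$, and put $\Phi_y(u):=\exp(\sum u_jE_j)(y)$. By the type assumption, $\Phi_y$ is a submersion at $0$.

Replace $K$ by a small compact piece of the same dimension. We can then split the coordinates as $u=(u',u'')$ so that $\tilde\Phi_y(u):=(\Phi_y(u),u'')$ is a diffeomorphism near $0$ for all $y$ in a compact neighborhood $K_1$ of $K$. Define
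$$P_y(u,v):=\tilde\Phi_y^{-1}\big(\Phi_{\Phi_y(u)}(v),(u\cdot v)''\big),\qquad\Gamma_y(u,t):=\tilde\Phi_y^{-1}\big(\gamma(\Phi_y(u),t),(u\cdot g(t))''\big).$$

Give each $t_j$ weight one. By (8) and the Baker–Campbell–Hausdorff formula, the Taylor series of
$$\Phi_{\Phi_y(u)}(v)-\Phi_y(u\cdot v)\quad\text{and}\quad\gamma(\Phi_y(u),t)-\Phi_y(u\cdot g(t))$$
contain only monomials of weight greater than $L$. The same then holds for $P_y(u,v)-u\cdot v$ and $\Gamma_y(u,t)-u\cdot g(t)$. Since $\delta_{1/r}$ magnifies by at most $r^{-L}$, we obtain
$$P_y^r(u,v):=\delta_{1/r}P_y(\delta_ru,\delta_rv)\to u\cdot v,\qquad\Gamma_y^r(u,t):=\delta_{1/r}\Gamma_y(\delta_ru,rt)\to\Gamma(u,t) \tag{9}$$
in $C^\infty_{\rm loc}$ as $r\to0$, uniformly for $y\in K_1$. With $\Psi_{y,r}:=\Phi_y\circ\delta_r$, we have $P_y^r(u,0)=u$ and the exact identities
$$\Psi_{y,r}(P_y^r(u,\delta_\rho v))=\Psi_{\Psi_{y,r}(u),\rho r}(v),\qquad\Psi_{y,r}(\Gamma_y^r(u,t))=\gamma(\Psi_{y,r}(u),rt). \tag{10}$$

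*Step 3: choice of a scale.* Take a Frostman measure $\mu$ on $K$ with exponent $m-\varepsilon$. For a submersion $\Psi$, the operation $f\,dy\mapsto(f\circ\Psi)\,du$ extends by weak continuity to measures. Let $\mu_{y,r}$ be this pullback of $\mu$ under $\Psi_{y,r}$. It is supported in $\Psi_{y,r}^{-1}(K)$. Fix $0\le\chi\in C_c^\infty(\mathbb B(0,1))$ with $\chi(0)>0$, and put
$$\vartheta(y,r):=\int\chi\,d\mu_{y,r}.$$

In the coordinates $\tilde\Phi_y$, the pullback of $\mu$ under $\Phi_y$ is the product of $\mu$ and Lebesgue measure, up to a smooth positive density. It therefore gives cubes of side $r^L$ mass $\lesssim r^{L(n-\varepsilon)}$. Covering $\delta_r[-1,1]^n$ by such cubes yields $\vartheta(y,r)\lesssim r^{-a}$, where $a:=L\varepsilon$. So for every small $r_0$,
$$M:=\sup\{r^a\vartheta(y,r):y\in K_1,\ 0<r\le r_0\}$$
is finite. It is positive because $\vartheta(y,r)>0$ for $y\in\operatorname{supp}\mu$. Choose $(y,r)$ with $r^a\vartheta(y,r)\ge M/2$, and put $\nu:=r^aM^{-1}\mu_{y,r}$. Then $\int\chi\,d\nu\ge\frac12$.

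We claim that, if $r_0$ is small enough,
$$\nu(\mathbb B(u_0,\rho))\le C_1\rho^{n-a}\qquad(|u_0|\le3,\ 0<\rho\le1), \tag{11}$$
with $C_1$ depending only on $k$ and $L$.

For $|v|\le1$ put $R_v:=P_y^r(\cdot,\delta_\rho v)$. By (9), on a large fixed ball this is a diffeomorphism with Jacobian between $\frac12$ and $2$, and its range contains $\mathbb B(0,4)$. Since $P_y^r(u,0)=u$, its inverse moves points of $\mathbb B(0,4)$ by at most $C_0\rho$, where $C_0$ depends only on $\mathfrak g$. Choose a continuous $0\le\psi\le1$ that equals $1$ on $\mathbb B(u_0,(C_0+1)\rho)$ and is supported in the doubled ball. The first identity in (10) gives
$$\int\psi(u)\,\vartheta(\Psi_{y,r}(u),\rho r)\,du=\int\chi(v)\int(\psi\circ R_v^{-1})\,|\det\nabla R_v^{-1}|\,d\mu_{y,r}\,dv.$$
Indeed, this is a change of variables when $\mu$ has a continuous density, and it follows in general by approximation.

The right side is $\gtrsim\mu_{y,r}(\mathbb B(u_0,\rho))$. Since $\vartheta(y,r)>0$, the point $y$ is within $O(r)$ of $K$, so the points $\Psi_{y,r}(u)$ on the left lie in $K_1$. Hence the left side is $\lesssim\rho^nM(\rho r)^{-a}$. Both constants depend only on $k$ and $L$, which proves (11).

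*Step 4: conclusion.* If the theorem fails for $(k,L)$, there are counterexamples $(K_i,\gamma_i)$ with $\varepsilon=1/i$. Apply Step 3 to each, with $r_0$ small enough that the maps $\Gamma_i:=\Gamma_y^r$ converge to $\Gamma$ in $C^\infty_{\rm loc}$. Take $r_0$ also so small that $K_i$ contains no pair $w,\gamma_i(w,t)$ with $t\in\Theta$ and $|t|\le r_0$.

Let $\nu_i$ be the resulting measure restricted to the closed ball $\mathbb B(0,2)$. By (10), its support contains no pair $u,\Gamma_i(u,t)$ with $t\in\Theta$ and $|t|\le1$. By (11), with $a=L/i\to0$, a subsequence converges weakly to a measure $f\,du$ with $f$ bounded and compactly supported. Also $f\ne0$, since $\int\chi f\ge\frac12$.

Lemmas 2.3 and 2.4 give $\langle Tf,f\rangle=0$ for every weight $b$ supported in $\mathbb R^n\times(\Theta\cap\mathbb B(0,1))$. But $\int f(u)f(u\cdot g(t))\,du\to\|f\|_2^2>0$ as $t\to0$, a contradiction. □

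For cones, the type can be bounded in terms of $m$ alone. The reason is a Cayley–Salmon argument on osculating lines; compare Landsberg [19].

**Proposition 4.1** (bounded type). *Suppose that $\mathcal D$ has no conservation law. On an open ball where (2) holds, the family $\gamma(y,t):=y+(t,G(y)t)$ has type at most $2^mm$ outside a proper analytic subset.*

*Proof* Let $\mathcal V_j(y)$ be the span of the fields and brackets of weight at most $j$, and let $r_j$ be its maximal dimension on the ball. By analyticity, it suffices to show that $r_{2^mm}=m$.

Suppose not. Then $r_j=r_{2j}<m$ for some $j\in\{m,2m,\dots,2^{m-1}m\}$. On a smaller ball, $\mathcal V_j=\mathcal V_{2j}$ has constant rank and is therefore involutive. After shrinking the ball again, Frobenius' theorem gives an analytic $u$ with $\nabla u\ne0$ and $X_\alpha u=0$ for $|\alpha|\le m$. By (8),
$$u(\gamma(y,t))-u(y)=O(|t|^{m+1}).$$

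Fix $t$ and a level hypersurface $S$ of $u$. Define $F(y,s):=\gamma(y,st)$ on $S\times\mathbb R$. Since $F$ is affine in $s$, its Jacobian determinant is a polynomial in $s$ of degree at most $m-1$. On the other hand, the differential of $u\circ F$ is $O(s^m)$ and $\nabla u\ne0$, so this determinant is $O(s^m)$. It therefore vanishes identically.

Thus $F$ has constant rank $m-1$ near $S\times\{0\}$. By the rank theorem, its image is locally a hypersurface. This hypersurface contains an open piece of $S$, so it coincides locally with $S$. Hence $u(\gamma(y,st))=u(y)$ for small $s$, and by analyticity as long as $\gamma(y,st)$ stays in the ball. So $u$ is a conservation law, a contradiction. □

**Theorem 4.2** (trichotomy for nondominated frontiers). *For every $m\ge2$ there is $\varepsilon_m>0$ such that, under the standing assumptions, the following hold.*

*(i) If $k=m$, then $\Delta(\mathcal D)=m-1$.*

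*(ii) If $k<m$ and $\mathcal D$ has no conservation law, then $m-\frac12\le\Delta(\mathcal D)\le m-\varepsilon_m$.*

*(iii) If $k<m$ and $\mathcal D$ has a conservation law, then $\Delta(\mathcal D)=m$.*

*Proof* By Section 3, only the upper bound in (ii) remains. Let $\varepsilon_m$ be the minimum of $\frac12$ and the numbers $\varepsilon(k,2^mm)$ with $k<m$. Suppose that a compact stable set has dimension greater than $m-\varepsilon_m$, and take $K'$ and $\Theta$ from Lemma 2.1.

The exceptional set of Proposition 4.1 has dimension at most $m-1$. So $K'$ has a compact subset of dimension greater than $m-\varepsilon_m$ that avoids it. By Theorem 4.1, this subset contains points $y$ and $y+(t,G(y)t)$ with $t\in\Theta$. The first dominates the second, contradicting stability. □

**Corollary 4.1** (local nondominated solutions). *In case (ii), let $\Omega\subseteq\mathbb R^n$ be closed and $f:\Omega\to V$ continuous. The values of $f$ at its local nondominated solutions form a set of dimension at most $m-\varepsilon_m$.*

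*Proof* Here $\bar x$ is a local nondominated solution if $f(\bar x)\in\operatorname{Nd}(f(U))$ for some neighborhood $U$ of $\bar x$ in $\Omega$. We may take $U$ from a countable base of compact neighborhoods and apply Theorem 4.2 to each $f(U)$. □

**Remark 4.1** Theorem 4.1 also applies to nonconvex and nonconic domination sets. It bounds the dimension of compact stable sets whenever $\mathcal D(y)\setminus\{0\}$ contains $\gamma(y,t)-y$ for all $t\in\Theta$ in a fixed small ball, with $\gamma$ of type at most $L$.

## 5 The Exact Dimension of Nondominated Frontiers

Let $k<m$. For $d,e\in H(y)$, let $B_y(d,e)\in\mathbb R^m/H(y)$ be the class of $\nabla E(y)d$, where $E$ is a smooth section of $H$ with $E(y)=e$. This does not depend on the choice of $E$. In the coordinates (2) it is the $\mathbb R^c$-valued bilinear map
$$B_y(t,t')=\big[\nabla G(y)(t,G(y)t)\big]t'.$$

**Theorem 5.1** (sharp bound). *Let the standing assumptions hold with $k<m$, and let $\mathcal D$ be lower semicontinuous. Suppose that at each $y\in V$ there are an integer $q\ge0$, a nonempty smooth submanifold $\Sigma$ of codimension $q$ in the unit sphere of $H(y)$, and $p:=\max\{q-1,0\}$ symmetric bilinear forms $S_1,\dots,S_p$ on $H(y)$ such that*

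*(S1) $\Sigma$ lies in the relative interior of $\mathcal D(y)$, and $B_y(e,e)=0$ and $S_j(e,e)=0$ for all $e\in\Sigma$ and all $j$;*

*(S2) $\lambda\circ B_y+\sum_j\kappa_jS_j$ has rank at least $2q+2$ for every nonzero $(\lambda,\kappa)\in(\mathbb R^m/H(y))^*\times\mathbb R^p$.*

*Then $\Delta(\mathcal D)=m-\frac12$, and the supremum is attained.*

*Proof* By Theorem 3.1, it suffices to exclude a compact stable set $K$ with $\dim K>m-a/2$ and $0<a<1$. We may assume that $K$ lies in a ball where (2) holds. Let $\mu$ be a Frostman measure on $K$ with exponent $m-a/2$, and put $\beta:=(1-a)/2$.

*Step 1: magnification.* Put $Q:=\{|x|\le1,|z|\le1\}$ and
$$\Psi_{y,r}(x,z):=y+(rx,\ rG(y)x+r^2z).$$
The box $\Psi_{y,r}(Q)$ is covered by $O(r^{-k})$ balls of radius $r^2$. Hence
$$M_i:=\sup\{r^{a-m-c}\mu(\Psi_{y,r}(Q)):y\in K,\ 0<r\le1/i\}$$
is finite and positive. Choose $(y_i,r_i)$ attaining at least $M_i/2$, and write $\Psi_i:=\Psi_{y_i,r_i}$. Define
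$$\nu_i(E):=M_i^{-1}r_i^{a-m-c}\mu(\Psi_i(E\cap Q)),\qquad G_i:=r_i^{-1}\big(G\circ\Psi_i-G(y_i)\big).$$
Then $\frac12\le\|\nu_i\|\le1$. For $(x,z)\in\operatorname{supp}\nu_i$ and $\rho>0$,
$$\nu_i\{(x',z'):|x'-x|\le\rho,\ |z'-z-G_i(x,z)(x'-x)|\le\rho^2\}\le\rho^{m+c-a}. \tag{12}$$
For $\rho\le1$ this follows from the definition of $M_i$, and for $\rho>1$ from the mass bound.

On a Euclidean ball of radius $\rho\le1$ meeting $Q$, the matrix $G_i$ is within $O(\rho)$ of a constant $G_0$. Cut the ball into $O(\rho^{-c})$ pieces on which $z-G_0x$ varies by at most $\rho^2$. Applying (12) to each piece that meets the support shows that the $\nu_i$ satisfy (4) uniformly, with $n=m$.

Along a subsequence, $y_i\to\bar y$ and $\nu_i\to\nu$ weakly. Moreover, $G_i(x,z)\to B(x,\cdot)$ in $C^\infty_{\rm loc}$, where $B:=B_{\bar y}$. Take $q,p,\Sigma$ and $S=(S_1,\dots,S_p)$ at $\bar y$, and transfer them to $\mathbb R^k$ by (2), normalizing $\Sigma$ to lie in the unit sphere. For a pair $y=(x,z)$, $y'=(x',z')$ write
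$$t:=x'-x,\qquad Z=Z(y,y'):=z'-z-B(x,t).$$
The identities
$$Z(y,y'')=Z(y,y')+Z(y',y'')+B(x'-x,x''-x'),\qquad Z(y',y)=B(t,t)-Z(y,y') \tag{13}$$
show that $|t|+|Z|^{1/2}$ is a quasi-distance. Its boxes $\mathcal R(y,\rho):=\{y':|t|<\rho,\ |Z|<\rho^2\}$ have volume proportional to $\rho^{m+c}$. Passing to the limit in (12) gives
$$\nu(\mathcal R(y,\rho))\le\rho^{m+c-a}\qquad(y\in\operatorname{supp}\nu,\ \rho>0). \tag{14}$$

*Step 2: stability survives the limit.* Let $\Theta$ be the interior of $\{t:(t,G(\bar y)t)\in\mathcal D(\bar y)\}$. Let $0\le b\in C_c^\infty(\Theta)$. Form $T_i$ from
$$\Gamma_i((x,z),t):=(x+t,\ z+G_i(x,z)t),$$
with weight $b(t)$ times a cutoff equal to $1$ near $Q$. We have
$$\Psi_i(\Gamma_i(y,t))-\Psi_i(y)=r_i\big(t,G(\Psi_i(y))t\big).$$
By lower semicontinuity and convexity, this vector lies in $\mathcal D(\Psi_i(y))\setminus\{0\}$ for $y\in Q$, $t\in\operatorname{supp}b$ and large $i$. Since $K$ is stable, the support hypothesis of Lemma 2.3 holds.

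We check that the $T_i$ are smoothing of order $1$. Write frequencies as $(\xi,\lambda)$. Where $|\lambda|$ is at most a small multiple of $|\xi|$, integration by parts in $t$ gives rapid decay. For a dyadic range $|\lambda|\approx R$, let $\tilde f$ be the Fourier transform of $f$ in $z$. Then $T_if$ is an oscillatory integral of $\tilde f(x',\lambda)$ with phase
$$\lambda\cdot\big(z+G_i(x,z)(x'-x)\big).$$
In the limit, the mixed Hessian between $(x,z)$ and $(x',\lambda)$ has rank $c+\operatorname{rank}(\lambda\cdot B)\ge c+2$. Rescale $\lambda$ by $R$. Lemma 2.2 bounds the norm of this part by $CR^{c/2}R^{-(c+2)/2}=CR^{-1}$. Summing the dyadic ranges proves the claim.

Since $a<1$, Lemma 2.3 gives
$$\langle T\nu^\epsilon,\nu^\epsilon\rangle\to0. \tag{15}$$

*Step 3: a regular density.* Let $\nu_0$ be any measure satisfying (4) and supported in a fixed ball. Let $F$ be the image of $b(t)\,d\nu_0(y)\,d\nu_0(y')$ under the map $(Z,S(t,t))$ into $\mathbb R^{c+p}$. We claim that
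$$\int_{R\le|(\lambda,\kappa)|\le2R}|\hat F(\lambda,\kappa)|\,d\lambda\,d\kappa\lesssim R^{p-q-1+a}\|\nu_0\|\qquad(R\ge1). \tag{16}$$

Insert smooth cutoffs $\chi(y)\chi(y')$ equal to $1$ on the support. The phase $\lambda\cdot Z+\kappa\cdot S(t,t)$ has gradient $O(R)$. Choose a real Schwartz function $\psi$ with $\hat\psi=1$ on the unit ball. For large $C$, nonstationary phase shows that replacing $\nu_0$ by $f:=\chi\cdot(\nu_0*\psi_{CR})$ changes $\hat F$ by $O(R^{-N}\|\nu_0\|)$ for every $N$. The resulting expression is
$$\iint e^{i(\lambda\cdot B(x,t)-\kappa\cdot S(t,t))}\,b(t)\,\overline{\tilde f(x,\lambda)}\,\tilde f(x',\lambda)\,dx\,dx'.$$
Its mixed Hessian is $\lambda\cdot B+2\kappa\cdot S$. By (S2) and Lemma 2.2, the expression is $\lesssim R^{-q-1}\|\tilde f(\cdot,\lambda)\|_2^2$. Integrate in $\lambda$, using Plancherel's theorem and (5), and then in $\kappa$. This proves (16).

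Consequently $F$ has a nonnegative density with $C^{q-p,\beta}$ norm $\lesssim\|\nu_0\|$, where $q-p\in\{0,1\}$.

Apply this to $\nu$ and $\nu^\epsilon$. By (16), the corresponding densities satisfy $F^\epsilon\to F$ uniformly. Also $\int F^\epsilon(0,s)\,ds=\langle T\nu^\epsilon,\nu^\epsilon\rangle$, with no integration if $p=0$. So by (15), the continuous density of $Z$ vanishes at $0$. As $b$ was arbitrary,
$$(\nu\times\nu)\{t\in\Theta_0,\ |Z|\le\eta\}=o(\eta^c)\quad\text{as }\eta\to0,\text{ for every compact }\Theta_0\subset\Theta. \tag{17}$$

*Step 4: few pairs at every scale.* Fix a closed cone $\Theta'$ with $\Theta'\setminus\{0\}\subset\Theta$. We claim that, for $0<\rho\le1$ and $\eta>0$,
$$(\nu\times\nu)\{t\in\Theta',\ \tfrac\rho2\le|t|\le\rho,\ |Z|+|S(t,t)|\le\eta\rho^2\}\lesssim\rho^{m+c-a}\eta^{c+q+\beta}. \tag{18}$$
For $\eta\ge1$ and fixed $y$, the relevant $y'$ lie in $O(\eta^c)$ boxes of radius $O(\rho)$, so (14) suffices.

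Let $\eta<1$. A maximal separated set gives boxes $\mathcal R(w_j,C\rho)$, with $w_j=(x_j,z_j)\in\operatorname{supp}\nu$, that have bounded overlap and such that each pair counted in (18) lies in one of them. The substitution
$$(x,z)\mapsto(x_j+\rho x,\ z_j+\rho B(x_j,x)+\rho^2z)$$
multiplies $t$ by $\rho$ and $Z$ by $\rho^2$. Transport the restriction of $\nu$ to the $j$-th box by the inverse substitution, and divide by $\rho^{m+c-a}$. The resulting measure $\nu_{(j)}$ is supported in a fixed ball. It satisfies (14), hence (4), and it satisfies (17).

Apply Step 3 to $\nu_{(j)}$, with $b=1$ on $\Theta'\cap\{\frac12\le|t|\le1\}$. By (17) and continuity, its density $F$ vanishes on $\{Z=0\}$. If $q-p=1$, then $\nabla F(0)=0$ as well, because $F\ge0$. In both cases
$$F(v)\lesssim\|\nu_{(j)}\|\,|v|^{q-p+\beta}.$$
So the $j$-th box contributes $\lesssim\rho^{2(m+c-a)}\eta^{c+q+\beta}\|\nu_{(j)}\|$ to (18). Bounded overlap gives $\sum_j\rho^{m+c-a}\|\nu_{(j)}\|\lesssim1$, which proves the claim.

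*Step 5: many pairs along the directions of $\Sigma$.* Let $\pi$ be normalized surface measure on a compact piece of $\Sigma$, so that $\pi(\mathbb B(e,r))\lesssim r^{k-1-q}$. Choose $\Theta'$ to contain a neighborhood of this piece. For small $\tau>0$, $e\in\operatorname{supp}\pi$ and $\tau\le\rho\le1$, put
$$I_e(\rho,h):=(\nu\times\nu)\{|t|\le\rho,\ \operatorname{dist}(t,\mathbb Re)\le\tau,\ |Z|\le h\}.$$
We first show that
$$I_e(\rho,h)\lesssim\Big(\frac h{\tau\rho}\Big)^cI_e(\rho,\tau\rho)\qquad(h\ge\tau\rho). \tag{19}$$

Tile $\mathbb R^k$ by rectangles $E$ with side $\epsilon_0\rho$ along $e$ and sides $\epsilon_0\tau$ across it, where $\epsilon_0$ is a small constant. Let $x_E$ be the center of $E$. Cut $E\times\mathbb R^c$ into cells on which $z-B(x_E,x)$ lies in a cube of side $\epsilon_0\tau\rho$. Because $B(e,e)=0$, we have $B(v,v')=O(\tau\rho)$ for all vectors $v,v'$ of size $O(\rho)$ along $e$ and $O(\tau)$ across it.

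It follows that every pair within one cell is counted in $I_e(\rho,\tau\rho)$. It also follows that the pairs counted in $I_e(\rho,h)$ link each cell, in either order, to only $O((h/\tau\rho)^c)$ cells. Summing the inequality $2\nu(\mathcal C)\nu(\mathcal C')\le\nu(\mathcal C)^2+\nu(\mathcal C')^2$ over linked cells proves (19).

Now define
$$\mathcal E(\rho):=\tau^{1-k}(\tau\rho)^{-c}\int I_e(\rho,\tau\rho)\,d\pi(e).$$
Let $h_0\ge1$ bound $|Z|$ on $Q\times Q$. For $\rho=1$, only $O(\tau^{1-k})$ rectangles meet $\{|x|\le1\}$. The Cauchy–Schwarz inequality gives $I_e(1,h_0)\gtrsim\tau^{k-1}$. By (19),
$$\mathcal E(1)\gtrsim1. \tag{20}$$
Fix an integer $J>m/\beta$ and put $\Lambda:=\tau^{-1/J}$. By (14),
$$\mathcal E(\Lambda\tau)\lesssim\Lambda^m\tau^{1-a}. \tag{21}$$

Let $\Lambda^2\tau\le\rho\le1$. By (19), the pairs with $|t|\le\rho/\Lambda$ contribute $\lesssim\mathcal E(\rho/\Lambda)$ to $\mathcal E(\rho)$. Divide the other pairs into dyadic shells $s/2\le|t|\le s$, where $\rho/\Lambda<s\le\rho$.

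Such a pair is counted only for $e$ within $O(\tau/s)$ of $\pm t/|t|$, which is a set of $\pi$-measure $\lesssim(\tau/s)^{k-1-q}$. By (S1), it satisfies $|B(t,t)|+|S(t,t)|\lesssim\tau s$. For small $\tau$, interchanging its points if necessary puts $t$ in $\Theta'$. By (13), the pair is then counted in (18) at scale $s$, with $\eta=C\Lambda\tau/s$. So the shell contributes at most a constant times
$$\tau^{1-k}(\tau s)^{-c}\Big(\frac\tau s\Big)^{k-1-q}s^{m+c-a}\Big(\frac{\Lambda\tau}s\Big)^{c+q+\beta}=\Lambda^{c+q+\beta}\tau^\beta s^\beta.$$
Summing the shells and using $c+q+\beta\le m$, we get
$$\mathcal E(\rho)\lesssim\mathcal E(\rho/\Lambda)+\Lambda^m\tau^\beta.$$
Apply this $J-1$ times, starting at $\rho=1$, and use (21). The result is $\mathcal E(1)\le C_J\tau^{\beta-m/J}$, which contradicts (20) as $\tau\to0$. □

For cones of codimension one, the hypotheses can be read from a single matrix.

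**Corollary 5.1** (cones spanning hyperplanes). *Let the standing assumptions hold, with $\mathcal D$ lower semicontinuous and $H(y)=n(y)^\perp$ locally, where $n$ is analytic and nonzero. Suppose that, at each $y$, the form $(d,e)\mapsto\langle\nabla n(y)d,e\rangle$ on $H(y)$ satisfies one of the following conditions:*

*(a) it is skew-symmetric and nonzero;*

*(b) it has rank at least $4$, and its quadratic form takes both signs on $\mathcal D(y)$.*

*Then $\Delta(\mathcal D)=m-\frac12$.*

*Proof* The form is a nonzero multiple of $B_y$. In case (a), take $q=0$. In case (b), the kernel of its symmetric part has codimension at least two, so it does not disconnect the relative interior of $\mathcal D(y)$. The quadratic form therefore has a regular zero there, and we take $q=1$. In both cases $p=0$. □

**Example 5.1** Let $C\subset\mathbb R^{m-1}$ be a solid pointed closed convex cone, and let $M$ be a square matrix of order $m-1$. Put
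$$\mathcal D(x,z):=\{(t,\langle Mx,t\rangle):t\in C\}.$$
If $M$ is invertible, the cones have no common direction on any open set. If $M=0$, then $z$ is a conservation law and $\Delta(\mathcal D)=m$. If $M$ is skew-symmetric and nonzero, then $\Delta(\mathcal D)=m-\frac12$, however small $M$ is. The same value holds if $\operatorname{rank}M\ge4$ and $\langle Mt,t\rangle$ changes sign on $C$, which is an open condition on $M$.

For symmetric $M$, replacing $z$ by $z-\frac12\langle Mx,x\rangle$ turns domination into translation by $(t,-\frac12\langle Mt,t\rangle)$ with $t\in C$. The case $m=2$, $M=-2$ is one half of the parabola of [6], and falls under Theorem 4.2(ii). When the rank is at least four and the form changes sign on $C$, Corollary 5.1 gives the exact dimension threshold $m-\frac12$ for this pattern.

## 6 Conclusions

For closed-graph structures of pointed convex cones with constant dimension and analytic spans, nondomination forces a loss of dimension exactly when there is no conservation law. The loss is then bounded below in terms of the number of criteria alone. It needs neither solid cones nor a common direction. For nonsolid cones the guaranteed loss is at most one half, and it is exactly one half under the hypotheses of Theorem 5.1.

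The constant $\varepsilon_m$ comes from a compactness argument, and we have no numerical value for it. We have also not determined $\Delta(\mathcal D)$ for the structures in Theorem 4.2(ii) that are not covered by Theorem 5.1, such as fields of rays.
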